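# Asymptotic superiority of bagged k-nearest-neighbour classifiers

Claude

*Autonomous unpublished manuscript*

**Summary.** It is shown that, for every odd $k$ and every sampling fraction, bagging never increases the asymptotic risk of the $k$-nearest-neighbour classifier, and the cases of strict improvement are determined exactly. Without replacement, bagging is strictly better if and only if the sampling fraction is less than $2^{-2/(k+1)}$. With replacement, the known threshold of 69% is peculiar to $k=1$: for every odd $k\ge3$ there is strict improvement at all sampling fractions, including the ordinary bootstrap. Moreover, bagging with fraction $l$ is at least as good as increasing the number of neighbours to any odd $K\le(k-1)/l$, and this fails for $K>(k+1)/l+1$. In Euclidean space the results hold for arbitrary populations, with or without densities. The proofs rest on a reflection inequality for random walk.

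*Keywords*: Bayes risk; Bootstrap; Classification error; Majority vote; Random walk; Reflection principle; Sampling fraction; Without-replacement sampling; With-replacement sampling

## 1. Introduction

Bagging (Breiman, 1996) replaces a classifier by the majority vote of its versions computed from resamples. Breiman linked its success to instability of the underlying method, and gave the nearest neighbour classifier as an example that is too stable to benefit. Hall and Samworth (2005) made this precise for the one-nearest-neighbour rule. Their theorem 2 gives the limiting risk of the bagged rule for populations with continuous densities. They deduced that nothing is gained when the sampling fraction is at least $\log 2\approx0.69$ with replacement, or at least $\frac12$ without, and noted that the risk is generally reduced below these values.

In this paper we solve the same problem for the $k$-nearest-neighbour classifier, for every odd $k$. We obtain the limiting risk without assuming densities, prove that it never exceeds that of the unbagged rule, and find all cases of equality. The without-replacement threshold becomes $2^{-2/(k+1)}$. The with-replacement threshold disappears: when $k\ge3$, full size bootstrap resamples strictly reduce the limiting risk in every problem where a reduction is possible. We also determine, to within an additive term of order $1/l$, how many neighbours bagging with fraction $l$ is guaranteed to be worth.

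The difficulty lies in comparing the two limits. For $k=1$ the bagged vote is a weighted sum of class labels, but for $k\ge3$ it is non-linear in them. Furthermore, a with-replacement resample may base its decision on fewer than $k$ distinct data, so the direction of the effect is not obvious.

Later theory has mainly concerned settings in which the bagged rule is consistent. Biau *et al.* (2008) and Biau and Devroye (2010) proved universal consistency of bagged one-nearest-neighbour methods when the sampling fraction tends to 0 and the resample size diverges. Biau *et al.* (2010) obtained convergence rates in regression, and Samworth (2012) gave an expansion of the regret in classification. Hang *et al.* (2022) derived rates for a bagged $k$-nearest-neighbour method for imbalanced classes. General stability guarantees have been given by Soloff *et al.* (2024) and Barber and Samworth (2026). For fixed $k$, Caprile *et al.* (2004) and Steele (2009) developed exact computation of bagged learners, and AlBaghdadi and Alkoot (2005) reported experiments. We know of no earlier theorem that orders the limiting risks of the bagged and unbagged rules for fixed $k\ge3$.

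Our limit theorem follows the Poisson approximation of Hall and Samworth (2005). The comparisons use the classical reflection principle, in the spirit of the random walk method of extremal set theory (Frankl, 1987). The use of a reflection group in Appendix A.4 has a precedent in the path counting of Gessel and Zeilberger (1992).

## 2. Classifiers, and their error rates

### 2.1. Nearest neighbour and bagged classifiers

Let the populations $\Pi_X$ and $\Pi_Y$ have distributions $\mu_X$ and $\mu_Y$ on a separable metric space, and prior probabilities $p$ and $1-p$, where $0<p<1$. We observe independent random samples $\mathcal X$ and $\mathcal Y$, of sizes $m$ and $n$. Throughout, $m,n\to\infty$ with $m/(m+n)\to p$. Ties in distance are broken by independent uniform variables attached to the data.

Fix an odd integer $k=2h-1$. The $k$-nearest-neighbour classifier assigns $z$ to $\Pi_X$ if at least $h$ of the $k$ data nearest to $z$ belong to $\mathcal X$. To bag it, draw independent resamples of sizes $m_1$ and $n_1$ from $\mathcal X$ and $\mathcal Y$, both with replacement or both without, and apply the classifier to them, counting repeated data with multiplicity. Let $V_{mn}(z)$ be the probability, given the data, that the result is $\Pi_X$. The bagged classifier assigns $z$ to $\Pi_X$ if $V_{mn}(z)>\frac12$, and to $\Pi_Y$ otherwise. As in Hall and Samworth (2005), this is the majority vote over infinitely many resamples.

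### 2.2. Error rates

Put $\mu=p\mu_X+(1-p)\mu_Y$ and $q=p\,\mathrm d\mu_X/\mathrm d\mu$, and let $S(z,s)$ be the closed ball with centre $z$ and radius $s$. Our only assumption on the populations is that

$$p\,\mu_X\{S(z,s)\}/\mu\{S(z,s)\}\to q(z)\quad\text{as }s\downarrow0,\text{ for }\mu\text{-almost all }z.\tag{2.1}$$

By the Besicovitch differentiation theorem, this holds for all pairs of distributions on a finite dimensional normed space (Federer (1969), sections 2.8 and 2.9). It also holds in any separable metric space if $q$ is continuous. Cérou and Guyader (2006) discussed the role of such conditions in nearest neighbour classification.

A rule that assigns $z$ to $\Pi_X$ with probability $P\{q(z)\}$ has risk

$$\mathrm{err}[P]=\int[q\{1-P(q)\}+(1-q)P(q)]\,\mathrm d\mu.\tag{2.2}$$

The Bayes risk is $\mathrm{err}_{\rm Bayes}=\int\min(q,1-q)\,\mathrm d\mu$. The limiting risk of the $k$-nearest-neighbour classifier is $\mathrm{err}_k=\mathrm{err}[P_k]$, where $P_k(q)=P\{\mathrm{Bin}(k,q)\ge h\}$; see Cover and Hart (1967) and Devroye *et al.* (1996), chapter 5. We call the problem *non-degenerate* if $\mathrm{err}_k>\mathrm{err}_{\rm Bayes}$. This is equivalent to $\mu(q\notin\{0,\frac12,1\})>0$.

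## 3. Bagged k-nearest-neighbour classifiers

### 3.1. Main results

Given $0<l\le1$, let $A$ be a positive integer-valued random variable with

$$P(A\le a)=\begin{cases}P\{\mathrm{Poisson}(al)\ge h\}&\text{with replacement},\\ P\{\mathrm{Bin}(a,l)\ge h\}&\text{without replacement},\end{cases}\tag{3.1}$$

and put $\nu_a=P(A=a)$. In the limit, $A$ is the rank within $\mathcal X$ of the $h$th-nearest resampled $X$-value. Let $J_1,J_2,\ldots$ be independent 0–1 variables with mean $q$, and define

$$V=\sum_{a,b\ge1}\nu_a\nu_b\,I(J_1+\dots+J_{a+b-1}\ge a),\qquad P_{k,l}(q)=P(V>\tfrac12).\tag{3.2}$$

The indicator says that the $a$th one in the sequence precedes the $b$th zero.

*Theorem 1.* Assume condition (2.1).

(a) If $m_1/m$ and $n_1/n$ converge to $l\in(0,1]$ then, for $\mu$-almost all $z$, the probability that the bagged classifier assigns $z$ to $\Pi_X$ converges to $P_{k,l}\{q(z)\}$. Its risk converges to $\mathrm{err}_{\rm bagg}(k,l)=\mathrm{err}[P_{k,l}]$.

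(b) If $m_1\to\infty$, $m_1/m\to0$ and $m_1/n_1\to p/(1-p)$, the risk converges to $\mathrm{err}_{\rm Bayes}$.

When $k=1$ we have $\nu_a=(1-\rho)\rho^{a-1}$, with $\rho=e^{-l}$ or $\rho=1-l$, and $V=\sum_j(1-\rho)\rho^{j-1}J_j$. This recovers the limit in theorem 2 of Hall and Samworth (2005). Part (b) is the expected analogue of known consistency results and is included for completeness. Our principal result is the next.

*Theorem 2.* For every odd $k$, every $l\in(0,1]$ and both types of resampling,

$$\mathrm{err}_{\rm bagg}(k,l)\le\mathrm{err}_k.$$

In a non-degenerate problem, equality holds if and only if either

(a) resampling is without replacement and $l\ge2^{-2/(k+1)}$, or

(b) resampling is with replacement, $k=1$ and $l\ge\log2$.

The improvement is pointwise. Outside cases (a) and (b) we prove that $P_{k,l}(q)>P_k(q)$ for all $q\in(\frac12,1)$, with the reverse inequality on $(0,\frac12)$. Thus bagging raises the limiting probability of the Bayes decision wherever that decision is unique and the probability is not already 1.

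For smaller sampling fractions the gain can be expressed as a number of neighbours.

*Theorem 3.* Let $K>k$ be odd and let $l\in(0,1]$. For both types of resampling:

(a) if $K\le(k-1)/l$, then $\mathrm{err}_{\rm bagg}(k,l)\le\mathrm{err}_K$ in every problem;

(b) if $K>(k+1)/l+1$, then $\mathrm{err}_{\rm bagg}(k,l)>\mathrm{err}_K$ in some problems.

Theorem 1 is proved in Appendix A.1, theorem 2 in Appendices A.3 and A.6, and theorem 3 in Appendix A.5. All three concern limits for fixed $k$, and they do not order the risks at finite sample sizes.

### 3.2. Numerical values

For $k=1,3,5,7$ and $9$ the without-replacement thresholds are 50%, 70.7%, 79.4%, 84.1% and 87.1%. In particular, half-sampling is ineffective only when $k=1$. By theorem 3, half-sampling makes the 11-nearest-neighbour rule asymptotically at least as good as the 19-nearest-neighbour rule.

To see how the ordinary bootstrap can help, take $k=3$ and $l=1$, so that $\nu_1\approx0.264$ and $\nu_2\approx0.330$. The label sequences 11, 101, 011 and 1001, each continued by zeros, give $V\approx0.594$, $0.507$, $0.437$ and $0.398$ respectively. The unbagged rule chooses $\Pi_X$ in the first three cases, and the bagged rule in only the first two. Since $V$ decreases when a one is moved later, and distant labels have uniformly small effect,

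$$P_{3,1}(q)=2q^2+O(q^3),\qquad P_3(q)=3q^2+O(q^3)$$

as $q\to0$. Where one population strongly predominates, full size bagging therefore removes about a third of the limiting regret.

## Appendix A: Technical details

### A.1. Proof of theorem 1

Fix $z$ in the support of $\mu$ at which the limit (2.1) holds, and write $q=q(z)$ and $N=m+n$. Let $S^\circ(z,s)$ denote the open ball. Give a datum at distance $s$ from $z$, with tie-breaking variable $u$, the score

$$(1-u)\,\mu\{S^\circ(z,s)\}+u\,\mu\{S(z,s)\}.$$

Under $\mu$ the score is uniform on $(0,1)$. Hence the scores of the data are almost surely distinct, and they reproduce the ordering by nearness.

Any $v\in(0,1)$ is the score of some pair $(s,u)$, and $s\to0$ as $v\to0$. The probability that an $X$-value has score at most $v$ is the displayed expression with $\mu_X$ in place of $\mu$. Condition (2.1) extends to open balls, these being increasing unions of closed ones, so this probability is $\{q+o(1)\}v/p$. The same argument applies to $Y$-values.

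Let $\xi_1<\xi_2<\dots$ and $\eta_1<\eta_2<\dots$ be the ordered scores of the two samples. It follows that $(N\xi_a)$ and $(N\eta_b)$ converge to independent Poisson processes with rates $q$ and $1-q$. In particular, the labels of any fixed number of nearest data converge in distribution to $J_1,J_2,\ldots$.

Let $A_m$ and $B_n$ be the ranks, within their own samples, of the $h$th-nearest members of the two resamples. They are independent of each other and of the data. The resampled classifier chooses $\Pi_X$ exactly when $\xi_{A_m}<\eta_{B_n}$. Therefore

$$V_{mn}(z)=\sum_{a,b}P(A_m=a)\,P(B_n=b)\,I(\xi_a<\eta_b).$$

The event $A_m\le a$ says that the $a$ nearest $X$-values are drawn at least $h$ times in all, and this count is binomial or hypergeometric.

In case (a), $A_m$ and $B_n$ consequently converge in distribution, and so in total variation, to the law (3.1). Since $I(\xi_a<\eta_b)$ depends only on the first $a+b-1$ labels, truncating the sum shows that $V_{mn}(z)\to V$ in distribution. It remains to prove that

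$$P(V=\tfrac12)=0.\tag{A.1}$$

If $q\in\{0,1\}$ or $\nu_h=1$ then $V\in\{0,1\}$. Otherwise $\nu_a>0$ for all $a\ge h$, and both labels almost surely occur infinitely often. Changing any $J_i$ from 0 to 1 then strictly increases $V$. So, given $(J_i)_{i>M}$, the event $V=\frac12$ is an antichain in $\{0,1\}^M$. An antichain with $a_i$ members of size $i$ satisfies $\sum_i a_i/\binom Mi\le1$ (Lubell, 1966). Its probability is therefore at most $\max_iP\{\mathrm{Bin}(M,q)=i\}$, which tends to 0 as $M\to\infty$. This proves equation (A.1), and dominated convergence gives part (a).

In case (b), the number of draws from the nearest $\lfloor sm/m_1\rfloor$ $X$-values has factorial moments converging to those of $\mathrm{Poisson}(s)$. Hence $m_1A_m/m$ and $n_1B_n/n$ converge to independent gamma variables $\Gamma$ and $\Gamma'$ with shape $h$. In particular, $A_m\to\infty$ and $A_m/m\to0$ in probability. The law of large numbers for binomial counts then gives $A_m/(N\xi_{A_m})\to q$ in probability, and similarly $B_n/(N\eta_{B_n})\to1-q$.

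Since $m_1/m\sim n_1/n$, the event $\xi_{A_m}<\eta_{B_n}$ agrees, with probability tending to 1, with the event $(1-q)A_m<qB_n$. The latter is independent of the data. Thus $V_{mn}(z)$ converges in probability to $P\{(1-q)\Gamma<q\Gamma'\}=P_k(q)$. As $P_k(q)-\frac12$ has the sign of $q-\frac12$, part (b) follows.

### A.2. Random walk representation

Put $W_0=0$ and $W_t=\sum_{i\le t}(2J_i-1)$, and take $\mathrm{sgn}(0)=0$. The event in equation (3.2) is $W_{a+b-1}>a-b$, and parity excludes equality. By symmetry in $a$ and $b$,

$$\Phi\equiv2V-1=\sum_{t\ge0}\phi_t(W_t),\qquad \phi_t(w)=\mathrm{sgn}(w)\sum_{\substack{a+b=t+1\\|a-b|<|w|}}\nu_a\nu_b.\tag{A.2}$$

Here $\nu_a=0$ for $a\le0$, and $w$ has the parity of $t$. Each $\phi_t$ is odd and non-decreasing.

Together with equation (A.1), this gives $P_{k,l}(1-q)=1-P_{k,l}(q)$. For odd $K$,

$$\mathrm{err}_K-\mathrm{err}_{\rm bagg}(k,l)=\int(2q-1)\{P_{k,l}(q)-P_K(q)\}\,\mathrm d\mu.$$

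The integrand is symmetric about $q=\frac12$ and vanishes at $0$, $\frac12$ and $1$. It therefore suffices to compare $E(\mathrm{sgn}\,\Phi)$ with $E(\mathrm{sgn}\,W_K)$ for fixed $q\in(\frac12,1)$. We assume this range unless stated otherwise, and write $\bar q=1-q$ and $\delta=q-\bar q$.

Let $\Lambda$ be the time of the last zero of $W$, which is finite and even. By *reflection* we mean replacing $W_t$ by $-W_t$ for all $t\le\Lambda$. This involution preserves the law of $W$, because the reflected portion has equally many up and down steps.

Write $\Phi=\Phi_1+\Phi_2$, for the sums over $t\le\Lambda$ and $t>\Lambda$. Then $\Phi_2\ge0$, and reflection negates $\Phi_1$ and fixes $\Phi_2$. Using equation (A.1), we obtain $E(\mathrm{sgn}\,\Phi)=P(|\Phi_1|<\Phi_2)$. Similarly $E(\mathrm{sgn}\,W_k)=P(\Lambda<k)$. Hence

$$E(\mathrm{sgn}\,\Phi)-E(\mathrm{sgn}\,W_k)=P(\Lambda>k,\,|\Phi_1|<\Phi_2)-P(\Lambda<k,\,|\Phi_1|>\Phi_2).\tag{A.3}$$

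### A.3. Proof of theorem 2, except for with-replacement bagging with k ≥ 15

In cases (a) and (b) of the theorem, $A\ge h$ almost surely and $\nu_h\ge\frac12$. If $W_k>0$, the $h$th one precedes the $b$th zero for every $b\ge h$, so $V\ge\nu_h\ge\frac12$. By symmetry and equation (A.1), $\mathrm{sgn}\,\Phi=\mathrm{sgn}\,W_k$ almost surely. The risks are therefore equal.

Next we show that expression (A.3) is strictly positive whenever

$$P(A<h)^2\le\sum_{a\ge h}(\nu_a^2+2\nu_a\nu_{a+1})\quad\text{and}\quad\max_{a\le h}\nu_a<P(A>h).\tag{A.4}$$

Suppose that $\Lambda<k$, so that $W_t>0$ for all $t\ge k$. For $b\ge h$, the $b$th zero then occurs after time $k$ and is preceded by at least $b+1$ ones. With $B$ an independent copy of $A$, it follows that

$$\Phi\ge2P(B\ge h,\,A\le B+1)-1=\sum_{a\ge h}(\nu_a^2+2\nu_a\nu_{a+1})-P(A<h)^2\ge0.$$

The same holds for the reflected path. Thus $|\Phi_1|\le\Phi_2$, and the last term in equation (A.3) vanishes.

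Now choose signs $\epsilon_1,\ldots,\epsilon_h$ successively so that $|\sum_{a\le h}\epsilon_a\nu_a^2|\le\max_{a\le h}\nu_a^2$. Consider paths with $W_{2a-1}=\epsilon_a$ and $W_{2a}=0$ for $a\le h$, which then take $M$ up steps and never return to 0. They have positive probability, with $\Lambda=k+1$ and $\Phi_1=\sum_{a\le h}\epsilon_a\nu_a^2$. Also

$$\Phi_2\ge\sum_{i=1}^M\phi_{2h+i}(i)\to P(A>h)^2$$

as $M\to\infty$. Hence $|\Phi_1|<\Phi_2$ for large $M$, and expression (A.3) is positive.

Conditions (A.4) are immediate if $A\ge h$ almost surely and $\nu_h<\frac12$. This settles without-replacement bagging, where $\nu_h=l^h$, and with-replacement bagging for $k=1$, where $\nu_1=1-e^{-l}$.

For with-replacement bagging in general, put $r=h-1$. Then

$$\nu_a=\int_{a-1}^a\gamma(s)\,\mathrm ds,\qquad\gamma(s)=l^hs^re^{-ls}/r!.\tag{A.5}$$

Decreasing $l$ multiplies $\gamma$ by an increasing function, and so increases $\nu_b/\nu_a$ whenever $b>a$. Thus conditions (A.4) need only be checked at $l=1$.

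Table 1 does this for $3\le k\le13$. Its last two columns give the first condition. The second holds because, in each row, $P(A<h)$ and $\nu_h$ are below 0.4, whereas $P(A>h)$ exceeds 0.4.

**Table 1.** Poisson probabilities from equation (3.1) at $l=1$, to four decimals, with $\Sigma=\sum_{a=h}^{h+4}\nu_a^2+2\sum_{a=h}^{h+3}\nu_a\nu_{a+1}$

| $h$ | $P(A<h)$ | $\nu_h$ | $\nu_{h+1}$ | $\nu_{h+2}$ | $\nu_{h+3}$ | $\nu_{h+4}$ | $P(A<h)^2$ | $\Sigma$ |
|---|---|---|---|---|---|---|---|---|
| 2 | 0.2642 | 0.3298 | 0.2069 | 0.1076 | 0.0512 | 0.0231 | <0.07 | >0.35 |
| 3 | 0.3233 | 0.2535 | 0.1851 | 0.1135 | 0.0627 | 0.0323 | <0.11 | >0.26 |
| 4 | 0.3528 | 0.2138 | 0.1684 | 0.1138 | 0.0694 | 0.0394 | <0.13 | >0.22 |
| 5 | 0.3712 | 0.1883 | 0.1554 | 0.1121 | 0.0734 | 0.0447 | <0.14 | >0.19 |
| 6 | 0.3840 | 0.1703 | 0.1450 | 0.1095 | 0.0755 | 0.0486 | <0.15 | >0.17 |
| 7 | 0.3937 | 0.1566 | 0.1363 | 0.1066 | 0.0766 | 0.0515 | <0.156 | >0.158 |

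For large $h$ the first condition fails at $l=1$, and a different argument is needed.

### A.4. A reflection inequality in the plane

We shall read the walk outwards from a central time $c\ge1$, in both directions at once. Put $f_j=\phi_{c-j}$ and $g_j=\phi_{c+j}$, and assume in this section that

$$g_j-f_j\text{ is non-decreasing for }1\le j\le c.\tag{A.6}$$

Then both $g_j+f_j$ and $g_j-f_j$ are odd and non-decreasing.

A *segment* of radius $j$, where $0\le j\le c$, is an integer sequence $\omega=(w_{c-j},\ldots,w_{c+j})$ with steps $\pm1$, in which $w_t$ has the parity of $t$. It need not be attainable from $W_0=0$. Its *ends* are $(w_{c-j},w_{c+j})$ and its *sum* is $\sigma(\omega)=\sum_{|t-c|\le j}\phi_t(w_t)$.

A *family* $\mathcal F$ is a set of segments of one radius, closed under negation, together with a *credit* $\chi:\mathcal F\to[-1,1]$ satisfying $\chi(-\omega)=-\chi(\omega)$. The credit will serve as a lower bound, on average, for $\mathrm{sgn}\,\Phi$. Define

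$$\Delta(x,y;u)=\sum_{\omega\in\mathcal F\text{ with ends }(x,y)}[\mathrm{sgn}\{u+\sigma(\omega)\}-\chi(\omega)].$$

This finite sum is non-decreasing in $u$, and $\Delta(-x,-y;-u)=-\Delta(x,y;u)$. Hence

$$\Delta(x,y;u)+\Delta(-x,-y;v)\ge0\quad\text{if }u+v\ge0.\tag{A.7}$$

Call a real vector $u$ *compatible* if $u_i+u_{i'}\ge0$ for all $i\ne i'$. Put

$$Q(a,b;u)=\Delta(a,b;u_1)+\Delta(b,a;u_2)+\Delta(-a,b;u_3)+\Delta(-b,a;u_4),$$

$$T(a,b;u)=\Delta(a,b;u_1)+\Delta(b,a;u_2)+\Delta(-b,-a;u_3).$$

The family is *sound* if the following hold for integers $a,b$ with the parity of $c+j$.

* (Q) $Q(a,b;u)\ge0$ whenever $a,b>0$, $u$ is compatible and $u_1,u_2\ge0$.
* (T) $T(a,b;u)+T(-a,b;u')\ge0$ whenever $|a|<b$ and $u,u'$ are compatible.

*Lemma 1.* Assume condition (A.6). Let $\mathcal F$ be a sound family of radius $j$, and put $\omega=(W_{c-j},\ldots,W_{c+j})$. Then

$$E\{\mathrm{sgn}(\Phi)\,I(\omega\in\mathcal F)\}\ge E\{\chi(\omega)\,I(\omega\in\mathcal F)\}.$$

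*Proof. Step 1: in a sound family, (Q) also holds when $ab=0$ with $a,b\ge0$, and (T) also holds when $|a|=b$.*

At $a=b=0$ both statements follow from inequality (A.7), because $\Delta(0,0;0)=0$ and a compatible vector has at most one negative entry. So let $b>0$.

Property (T) gives $T(0,b;u)\ge0$ for all compatible $u$. Taking $u=0$ yields $\Delta(0,b;0)\ge0$, and hence

$$\Delta(0,b;v)\ge0\quad\text{for all }v\ge0.\tag{A.8}$$

Therefore $Q(0,b;u)=\Delta(0,b;u_1)+T\{0,b;(u_3,u_2,u_4)\}\ge0$. The case $(b,0)$ is the same after relabelling.

In $T(b,b;u)$, one of $u_1,u_2$ is non-negative. Pairing the other with $u_3$ in inequality (A.7) gives $T(b,b;u)\ge\Delta(b,b;0)$. Likewise one of $u_1',u_3'$ is non-negative, and pairing the other with $u_2'$ gives $T(-b,b;u')\ge\Delta(-b,b;0)$. These lower bounds add to $\frac12Q(b,b;0)\ge0$.

*Step 2: soundness is preserved by extension.* Suppose that $j<c$. Extend each segment by one step at both ends, in all four ways, keeping its credit. Mark quantities for the new family by $+$, and write $f=f_{j+1}$, $g=g_{j+1}$ and $\psi(x,y)=f(x)+g(y)$. Then

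$$\Delta^+(x,y;u)=\sum_{\epsilon,\epsilon'=\pm1}\Delta\{x+\epsilon,\,y+\epsilon';\,u+\psi(x,y)\}.$$

For $a,b>0$ this gives $Q^+(a,b;u)=\sum_{\epsilon,\epsilon'}Q(a+\epsilon,b+\epsilon';u+v)$, where

$$v=(\psi(a,b),\,\psi(b,a),\,\psi(-a,b),\,\psi(-b,a)).$$

Here $v_1,v_2\ge0$. Each sum of two entries of $v$ is $2g(a)$, $2g(b)$, or $(g\pm f)(a)+(g\pm f)(b)$ for some choice of the two signs. So $v$ is compatible, and by step 1 every summand is non-negative.

For $|a|<b$ we have $T^+(a,b;u)=\sum_{\epsilon,\epsilon'}T(a+\epsilon,b+\epsilon';u+v)$, where now $v=(\psi(a,b),\psi(b,a),-\psi(b,a))$. This vector is compatible, since

$$\psi(a,b)+\psi(b,a)=(g+f)(b)+(g+f)(a)\ge0,$$

$$\psi(a,b)-\psi(b,a)=(g-f)(b)-(g-f)(a)\ge0.$$

Expand $T^+(-a,b;u')$ in the same way, and pair its term at $(-a-\epsilon,b+\epsilon')$ with the term above at $(a+\epsilon,b+\epsilon')$. Parity gives $b-|a|\ge2$, so $|a+\epsilon|\le b+\epsilon'$. By step 1 every pair has non-negative sum. Thus the extended family is sound.

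*Step 3: conclusion.* By step 2 we may assume that $j=c$. Let $C(y)=C(-y)$ be the number of paths from 0 to $y$ in $2c$ steps, and put $R=\sum_{t>2c}\phi_t(W_t)$. Given $(W_t)_{t\ge2c}$, all initial paths ending at $W_{2c}$ are equally likely. The difference between the two sides in the lemma is therefore

$$E\{\Delta(0,W_{2c};R)/C(W_{2c})\}.$$

On $\{\Lambda<2c\}$ we have $W_{2c}>0$ and $R\ge0$, so inequality (A.8) applies. On $\{\Lambda\ge2c\}$, reflection changes $(W_{2c},R)$ into $(-W_{2c},R')$, where $R+R'=2\Phi_2\ge0$. By inequality (A.7), this event also makes a non-negative contribution. $\square$

Consider the family of radius 0 that consists of all $w_c\ne0$, with credit $\mathrm{sgn}(w_c)$. We call it the *central family*. It is sound provided that $\phi_c(w)>0$ for $w>0$, because every term in (Q) and (T) is then 0.

*Lemma 2.* For both types of resampling, condition (A.6) holds if $lc\le k-1$. With replacement, $g_j\pm f_j$ are then strictly increasing on $[-c-j,c+j]$.

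*Proof.* By equation (A.2), the increment of $g_j-f_j$ from $a-b-1$ to $a-b+1$, where $a+b=c+j+1$, equals

$$2(\nu_a\nu_b-\nu_{c+1-a}\nu_{c+1-b}).$$

If the second product is 0, the increment is non-negative, and with replacement it is positive when $a,b\ge1$. Otherwise all four factors are positive, because the support of $A$ is a half-line. The increment then has the sign of $\lambda_a-\lambda_{c+1-b}$, where $\lambda_i=\nu_i/\nu_{c+1-i}$. Since $a>c+1-b$, it suffices to show that $\lambda_i$ increases on the range where its numerator and denominator are positive. Recall that $k-1=2r$.

With replacement, $\gamma(s)/\gamma(c-s)$ has logarithmic derivative

$$\frac rs+\frac r{c-s}-2l\ge\frac{4r}c-2l\ge0$$

on $(0,c)$, and the first inequality is strict unless $s=c/2$. By equation (A.5), $\lambda_i$ is strictly increasing.

Without replacement, $\nu_i=\binom{i-1}rl^h(1-l)^{i-h}$ for $i\ge h$. For $i\ge h$ and $c-i\ge h$, the arithmetic–geometric mean inequality gives

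$$\frac{\lambda_{i+1}}{\lambda_i}=\frac{(1-l)^2}{(1-r/i)\{1-r/(c-i)\}}\ge\frac{(1-l)^2}{(1-2r/c)^2}\ge1.\qquad\square$$

### A.5. Proof of theorem 3

For part (a), take $c=K$. Here $l<1$ and $\phi_K(1)=\nu_{(K+1)/2}^2>0$, so the central family is sound. As $K$ is odd, $W_K\ne0$. Lemmas 1 and 2 now give $E(\mathrm{sgn}\,\Phi)\ge E(\mathrm{sgn}\,W_K)$.

For part (b), put $a=\lfloor h/l\rfloor+1$. An integer mean of a binomial distribution is also a median (Jogdeo and Samuels, 1968), and the same follows for the Poisson distribution by taking limits. Since $al>h$, equation (3.1) gives $P(A\le a)>\frac12$. If $J_1=\dots=J_a=1$ then $V\ge P(A\le a)$, so $P_{k,l}(q)\ge q^a$ for all $q\in(0,1)$.

However, $P_K(q)=O(q^{(K+1)/2})$ as $q\to0$, and $(K+1)/2>h/l+1\ge a$. Thus $P_{k,l}(q)>P_K(q)$ for small $q$. Any problem in which $q(z)$ is a sufficiently small positive constant proves part (b).

### A.6. Proof of theorem 2 for with-replacement bagging with k ≥ 15

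Take $c=k-1=2r$, so that $r\ge7$. Lemma 2 applies for every $l\le1$. Since $c$ is even,

$$E(\mathrm{sgn}\,W_k)=E(\mathrm{sgn}\,W_c)+\delta\,P(W_c=0).$$

The central family is sound and has expected credit $E(\mathrm{sgn}\,W_c)$. By lemma 1, it suffices to partition the event $W_c=0$ into sound families whose total expected credit, given $W_c=0$, exceeds $\delta$.

*Step 1: two inequalities for the weights.* For $j=1,3$ put $s_j=(g_j+f_j)(1)$ and $d_j=(g_j-f_j)(1)$. Put also $s_4=(g_4+f_4)(2)$ and $d_4=(g_4-f_4)(2)$. All are positive by lemma 2. We claim that

$$d_3>d_1,\qquad2s_3+s_4>2s_1.\tag{A.9}$$

Write $\alpha_i=\nu_{r+i}$ and $\beta_i=\nu_{r+1-i}$. By equation (A.2),

$$s_1=\alpha_1^2+\beta_1^2,\quad d_1=\alpha_1^2-\beta_1^2,\quad s_3=\alpha_2^2+\beta_2^2,\quad d_3=\alpha_2^2-\beta_2^2,\quad s_4=2(\alpha_2\alpha_3+\beta_2\beta_3).$$

For $0\le s<r$ we have $\gamma(r\pm s)=\gamma(r)\kappa(s)e^{\pm L(s)}$, where

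$$\kappa(s)=(1-s^2/r^2)^{r/2},\qquad L(s)=\frac r2\log\frac{r+s}{r-s}-ls.$$

Consequently

$$\alpha_i+\beta_i=2\gamma(r)\int_{i-1}^i\kappa\cosh L,\qquad\alpha_i-\beta_i=2\gamma(r)\int_{i-1}^i\kappa\sinh L.$$

As $l\le1$, the function $L$ is increasing and convex, with $L(0)=0$. Hence $\sinh L(s+1)\ge2\sinh L(s)$ on $[0,1]$. As $\kappa$ is log-concave, $\kappa(s+i)\ge\theta_i\kappa(s)$ on $[0,1]$ for $i=1,2$, where $\theta_i=\kappa(1+i)/\kappa(1)$. It follows that

$$\alpha_{1+i}\pm\beta_{1+i}\ge\theta_i(\alpha_1\pm\beta_1),\qquad\alpha_2-\beta_2\ge2\theta_1(\alpha_1-\beta_1).$$

Using $2(\alpha_i\alpha_j+\beta_i\beta_j)=(\alpha_i+\beta_i)(\alpha_j+\beta_j)+(\alpha_i-\beta_i)(\alpha_j-\beta_j)$, we obtain

$$d_3\ge2\theta_1^2d_1,\qquad2s_3+s_4\ge2(\theta_1^2+\theta_1\theta_2)s_1.$$

Now $\theta_1^2=\{1-3/(r^2-1)\}^r$ and $\theta_2^2=\{1-8/(r^2-1)\}^r$. Both increase with $r$, as is seen by expanding their logarithms. So $\theta_1^2\ge(15/16)^7>0.63$ and $\theta_2^2\ge(5/6)^7>0.27$, whence $\theta_1\theta_2>0.41$. This proves inequalities (A.9).

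*Step 2: the families.* On $\{W_c=0\}$ write $x_j=W_{c-j}$ and $y_j=W_{c+j}$, and use the same notation for segments. Let $\tau$ be the first $j\ge1$ at which either $|x_j|\ne|y_j|$ or $x_j=y_j=0$. Since $x_c=0$, we have $2\le\tau\le c$.

We shall use the following observation. If $u$ is compatible and $\sigma>|\sigma'|$, then

$$\mathrm{sgn}(u_1+\sigma)+\mathrm{sgn}(u_2+\sigma')+\mathrm{sgn}(u_3-\sigma')\ge1.\tag{A.10}$$

Indeed, the last two terms have non-negative sum, and both equal 1 if the first does not. Without the condition $\sigma>|\sigma'|$, the left-hand side is still at least $-1$.

(i) *The case $|x_\tau|\ne|y_\tau|$.* Fix $\tau=j$ and the values $|y_1|,\ldots,|y_{j-1}|$, and put $a=|y_{j-1}|-1$ and $b=a+2$. There are eight such segments of radius $j$. They are determined by the signs of $x_1$ and $y_1$, and by which co-ordinate finally moves away from 0. They form a family, to which we give credit $\mathrm{sgn}(x_j+y_j)$.

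The four with $y_1=1$ have ends $(a,b)$, $(b,a)$, $(-a,b)$ and $(-b,a)$, and credits $1,1,1,-1$. Their sums are

$$\sigma_1=D_++f_j(a)+g_j(b),\qquad\sigma_2=D_++f_j(b)+g_j(a),$$

$$\sigma_3=D_--f_j(a)+g_j(b),\qquad\sigma_4=D_--f_j(b)+g_j(a),$$

where $D_\pm=\sum_{1\le i<j}(g_i\pm f_i)(|y_i|)>0$. Lemma 2 gives $\sigma_1>\sigma_2>0$ and $\sigma_3>|\sigma_4|$.

If $a>0$, the first two signs in $Q(a,b;u)$ equal 1 and the last two have non-negative sum, whereas the credits total 2. So (Q) holds. For (T), the segments in $T(a,b;u)$ have sums $(\sigma_1,\sigma_2,-\sigma_2)$, and those in $T(-a,b;u')$ have sums $(\sigma_3,-\sigma_4,\sigma_4)$. Each triple has total credit 1, so inequality (A.10) applies. If $a=0$, then $T(0,b;u)$ is the sum over both triples, and the same argument works. All other instances of (Q) and (T) are relabellings of these or are empty. The family is sound.

(ii) *The case $x_\tau=y_\tau=0$ with $\tau>2$.* For each value of $\tau$, give credit 0 to these segments of radius $\tau$. They all have ends $(0,0)$, so (Q) and (T) hold trivially.

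(iii) *The case $x_2=y_2=0$.* Use segments of radius 4. Give credit 1 to those with ends $(2,2)$, credit $\frac34$ to those with ends $(0,2)$, the opposite credits to their negatives, and credit 0 to the rest. The portion of radius 2 contributes to the sum an amount $\zeta$, which takes the values $\pm s_1$ and $\pm d_1$ over the four choices of $(x_1,y_1)$.

Property (Q) needs checking only at $(2,2)$. The segments with those ends have sums $\zeta+s_3+s_4$, which are positive by inequalities (A.9). So $\Delta(2,2;v)=0$ for $v\ge0$. The segments with ends $(-2,2)$ have sums $\zeta+d_3+d_4$ and credit 0. Pairing $\zeta$ with $-\zeta$ gives $\Delta(-2,2;u_3)+\Delta(-2,2;u_4)\ge0$, as required.

Property (T) needs checking only at $(0,2)$. The signs in $T(0,2;u)$ form eight triples as in inequality (A.10). For each $\zeta$ there are two, with

$$(\sigma,\sigma')=(\zeta+s_3+g_4(2),\ \zeta+s_3+f_4(2))$$

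and

$$(\sigma,\sigma')=(\zeta+d_3+g_4(2),\ -\zeta-d_3+f_4(2)).$$

By inequalities (A.9), $\sigma>|\sigma'|$ for all four triples of the first kind, and for the three of the second kind with $\zeta\ne-s_1$. The signs therefore total at least $7-1=6$, and the credits total $8\times\frac34=6$. The family is sound.

*Step 3: the expected credit.* All probabilities are now conditional on $W_c=0$. Then $(y_j)$ is a walk with up-probability $q$, and $(x_j)$ is an independent, uniformly distributed bridge of length $c$. The bridge is symmetric in law, and from any non-zero position it moves towards 0 with probability at least $\frac12$.

In particular, $P(x_2=0)\ge\frac12$ and $\pi\equiv P(x_4=0\mid x_2=0)\ge\frac12$. The expected credit from family (iii) is

$$P(x_2=0)\;2q\bar q\,(q^2-\bar q^2)\{\tfrac34\pi+\tfrac12(1-\pi)\}\ge\tfrac58q\bar q\,\delta.\tag{A.11}$$

For the families in (i), let $\mathcal E$ be the event that $y_j>0$ for all $j\ge1$. A walk started at $y>0$ avoids 0 with probability $e(y)=1-(\bar q/q)^y$, so $P(\mathcal E)=q\,e(1)=\delta$.

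Off $\mathcal E$ we have $\Lambda\ge c+\tau$, because $y_j\ne0$ for $1\le j<\tau$. Reflection then negates the credit, so this event contributes 0. On $\mathcal E$, case (i) always occurs. The credit is 1 if $y_\tau>|x_\tau|$. Otherwise it is $\mathrm{sgn}(x_\tau)$, which has mean 0 by symmetry of the bridge. The expected credit from (i) is thus

$$\delta(1-\ell),\qquad\text{where }\ell=P(|x_\tau|>y_\tau\mid\mathcal E).$$

Couple the bridge with a simple symmetric walk $x'$, independently of $y$, so that $|x_j|\le|x_j'|$ for $j\le c$. This is possible because the two have the same parity and, at a common height, $|x|$ is no more likely than $|x'|$ to increase. If $|x|$ exceeds $y$ at the first time that they differ, then the same is true of $|x'|$.

Given a positive path $y$, the probability that $|x'|$ follows it for $j$ steps and then increases is $2^{-j}$. Hence

$$\ell\le\sum_{j\ge2}2^{-j}P(y_{j+1}<y_j\mid\mathcal E).$$

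The conditional probabilities for $j=2$ and $j=3$ are $q^2\bar q\,e(1)/\delta$ and $q^3\bar q\,e(2)/\delta$, and both equal $q\bar q$. Given $\mathcal E$, a down step from height $y$ has probability $\bar q\,e(y-1)/e(y)\le\bar q<2q\bar q$. Therefore

$$\ell<(\tfrac14+\tfrac18+\tfrac28)\,q\bar q=\tfrac58q\bar q.$$

Combining this with inequality (A.11), the total expected credit is at least $\delta(1-\ell+\frac58q\bar q)>\delta$. Thus $E(\mathrm{sgn}\,\Phi)>E(\mathrm{sgn}\,W_k)$ for every $q\in(\frac12,1)$, which completes the proof of theorem 2.
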